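# A sharp discount threshold for improvement cycles in perfect information stochastic games and their lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghavan and Syed conjectured that strict one-state improvements by the two players of a discounted zero-sum perfect information stochastic game never cycle. We ask for which transition laws and discount factors $\beta$ this is so. To each finite law we attach a number $\lambda$, a spectral radius computed from the entrywise maximum of its transition matrices. The conjecture holds for all rewards on all lifts of the law (laws obtained by duplicating states) if and only if $\beta\lambda\le 1$. When $\beta\lambda<1$, each of these games has the improvement digraph of a one-player decision process. For the class of games with at most $k\ge2$ actions per state, the exact bound is $\beta\le 1/k$.

**Key words.** stochastic games – perfect information – improvement cycles – MDP – spectral radius

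## 1. Introduction

A discounted stochastic game (Shapley [1953]) is played on a finite set of states. The actions chosen in the current state determine a payment from player II to player I and the distribution of the next state. The payment at stage $n$ has weight $\beta^n$. In a game of *perfect information* only one player has a choice in each state, and both players have optimal pure stationary strategies. If the same player makes every choice, the game is a Markov decision process (MDP).

Raghavan and Syed [2003] solve perfect information games by changing a pair of strategies in one state at a time, always to the advantage of the owner of that state. They record these improvements in a digraph $C_\Gamma$ and prove termination when the states are scanned lexicographically. They conjecture that $C_\Gamma$ has no strict cycle, which would make the order of the scan irrelevant.

Uncoordinated changes by two players are known to be dangerous. Van der Wal [1978] and Condon [1993] gave examples on which natural two-player versions of policy iteration cycle. Andersson, Gurvich and Hansen [2009] and Boros, Elbassioni, Gurvich and Makino [2012] studied improvement cycles in positional games. We therefore claim no novelty for the mere existence of cycles. On the positive side, Pollatschek and Avi-Itzhak [1969] proved convergence of their simultaneous iteration when the transition probabilities vary little with the actions, relative to $(1-\beta)/\beta$.

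The digraph $C_\Gamma$ also arises from a linear complementarity problem with a P-matrix (Gärtner and Rüst [2005], Jurdziński and Savani [2008]). Such problems can have cyclic digraphs (Stickney and Watson [1978]). Those with a *hidden K-matrix* are acyclic and solvable by linear programming (Mangasarian [1976], Pang [1979], Morris and Lawrence [1989]). Klaus [2014] shows that they are combinatorially equivalent to MDPs and relates them to games. To our knowledge, no exact criterion has been given that says which transition laws permit cycles at a given discount factor.

**A description of the result.** Let $M_{ij}$ be the largest probability with which an action leads from state $i$ to state $j$. Let $\lambda$ be the largest spectral radius of a strongly connected block of $M$ inside which both players can influence the transitions. A *lift* replaces each state by several copies and redirects each transition to a copy of its target. Section 2 gives the precise definitions. We prove the following.

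1. If $\beta\lambda<1$, every game on every lift has the improvement digraph of an MDP. Its payoff vector becomes monotone along improvements after a fixed linear change of coordinates (Theorem 1).
2. If $\beta\lambda=1$, no game on any lift has a strict cycle. If $\beta\lambda>1$, some game on some lift has one (Theorem 2).

Many natural classes of games are closed under lifts, and for them the theorem gives exact bounds, such as $1/k$ for games with at most $k\ge2$ actions per state. The class in which player II has a choice in only one state is not closed under lifts. With at most $k\ge 2$ actions in that state, its exact bound is $1/\sqrt k$ (Theorem 3).

The step from a linear potential to an MDP in Theorem 1 is the known hidden K mechanism, which we prove again in the form we need. Our contributions are the spectral criterion and, above all, its converse. Two results in other settings served as models: the spectral criterion of Chazan and Miranker [1969] for asynchronous linear iterations, and the use of graph covers by Ruozzi and Tatikonda [2013] for Gaussian message passing.

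## 2. Perfect information games and their lifts

Let $S$ be the state set. Put $\varepsilon_i=1$ if player I, the maximizer, owns state $i$, and $\varepsilon_i=-1$ if player II does. A state with one action may be given to either player. Action $a\in A(i)$ pays $r(i,a)$ and has the probability row vector $p(i,a)$. We call $L=(S,\varepsilon,A,p)$ a *law*. A *game on* $L$ adds rewards and a discount factor $0<\beta<1$. All state and action sets are finite.

A pair $\sigma$ of pure stationary strategies selects an action $\sigma(i)$ in each state. It has a transition matrix $Q(\sigma)$, a reward vector $r(\sigma)$ and a payoff vector
$$\phi(\sigma)=G(\sigma)r(\sigma),\qquad G(\sigma)=(I-\beta Q(\sigma))^{-1}.$$
Entrywise $G(\sigma)\ge I$, and the rows of $G(\sigma)$ sum to $1/(1-\beta)$. The *gain* of an action is
$$d_\sigma(i,a)=r(i,a)+\beta p(i,a)\phi(\sigma)-\phi(\sigma)_i. \tag{2.1}$$

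**Lemma 1.** *If $\sigma'$ is obtained from $\sigma$ by switching state $i$ to action $a$, then*
$$\phi(\sigma')-\phi(\sigma)=d_\sigma(i,a)\,G(\sigma')e_i .$$

*Proof.* Multiplying the left side by $I-\beta Q(\sigma')$ gives $d_\sigma(i,a)e_i$. □

The switch is thus an adjacent improvement in the sense of Raghavan and Syed exactly when $\varepsilon_id_\sigma(i,a)>0$. We simply call it an *improvement*. The signs of the numbers $\varepsilon_id_\sigma(i,a)$ determine $C_\Gamma$. A *strict cycle* is a nonempty closed sequence of improvements, and a game without one is *acyclic*. We use two immediate facts.

- An MDP is acyclic, since its payoff vector is monotone along improvements.
- A strict cycle survives small changes of the rewards, the probabilities and $\beta$, since the gains are continuous in these data.

The *envelope* of $L$ is the matrix
$$M_{ij}=\max_{a\in A(i)}p(i,a)_j .$$
For $K\subseteq S$ we write $M_K$ for its principal submatrix on $K$, and $\rho$ for the spectral radius. A state $i\in K$ is *active in* $K$ if $p(i,a)_j\ne p(i,b)_j$ for some actions $a,b$ and some $j\in K$. A *class* is a strongly connected component of the digraph of $M$. A class is *contested* if each player owns a state that is active in it. Define
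$$\lambda(L)=\max\{\rho(M_K): K\text{ is a contested class}\},$$
with $\lambda(L)=0$ if no class is contested.

A law on a state set $\tilde S$ is a *lift* of $L$ if there are a map $\pi:\tilde S\to S$ and states $x[j]\in\pi^{-1}(j)$, for $x\in\tilde S$ and $j\in S$, such that:

- $x$ has the owner and the actions of $\pi(x)$;
- action $a$ leads from $x$ to $x[j]$ with probability $p(\pi(x),a)_j$.

Every law is a lift of itself. A game on a lift may give different rewards to different copies of a state.

## 3. A hidden decision process

We first look for a signed initial distribution whose discounted occupation measure, under every pair of strategies, is positive on the states of player I and negative on those of player II.

**Lemma 2.** *Let $\beta\lambda(L)<1$. For every lift of $L$ there is a row vector $c$ such that*
$$\varepsilon_i\,(cG(\sigma))_i\ge1\quad\text{for all states }i\text{ and all pairs }\sigma. \tag{3.1}$$

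*Proof.* Order the classes of $L$ so that no transition leads to an earlier class, and call their preimages under $\pi$ *blocks*. Suppose a class is contested, with positive Perron vector $w$. Then $w\circ\pi$ is a positive eigenvector, with the same eigenvalue, of the envelope of the lift restricted to the block. So this restriction has spectral radius less than $1/\beta$. If a class is not contested, all states active in its block belong to one player.

From now on all notation refers to the lift. For a block $K$ put $G_K(\sigma)=(I-\beta Q_K(\sigma))^{-1}$. We find a row vector $c_K$ on $K$ that satisfies (3.1) on $K$, with $G_K$ in place of $G$.

*Case 1: $\beta\rho(M_K)<1$.* The row vector $u=\mathbf 1^T(I-\beta M_K)^{-1}$ is positive and satisfies $u=\mathbf 1^T+\beta uM_K$. For $j\in K$ put
$$\alpha_j=\beta\sum_{i\in K,\ \varepsilon_i\ne\varepsilon_j}u_iM_{ij},\qquad (c_K)_j=\varepsilon_j(1+\alpha_j).$$
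Let $X$ be the box of row vectors with $1\le\varepsilon_ix_i\le u_i$ for all $i\in K$. Since $0\le Q_K(\sigma)\le M_K$, every $x\in X$ satisfies
$$-\alpha_j\le\varepsilon_j\,(\beta xQ_K(\sigma))_j\le u_j-1-\alpha_j .$$
Hence the contraction $x\mapsto c_K+\beta xQ_K(\sigma)$ maps $X$ into itself. Its fixed point $c_KG_K(\sigma)$ therefore lies in $X$.

*Case 2: only one player has active states in $K$, or neither does.* By symmetry assume that player II has none. For each state $z\in K$ of player II, the row $p_z$ of $Q_K(\sigma)$ does not depend on $\sigma$, and $(e_z^T-\beta p_z)G_K(\sigma)=e_z^T$. The entries of $\mathbf 1^TG_K(\sigma)$ lie between $1$ and $|K|/(1-\beta)$. So we may take
$$c_K=\mathbf 1^T-\Big(1+\frac{|K|}{1-\beta}\Big)\sum_{z\in K,\ \varepsilon_z=-1}(e_z^T-\beta p_z).$$

Now define $c$ block by block. Let $c'$ be the part already defined on the blocks before $K$, and put $c=t\,c_K$ on $K$, where $t=1+\|c'\|_1/(1-\beta)$. The matrix $G(\sigma)$ is block triangular with diagonal blocks $G_K(\sigma)$. Later blocks contribute nothing to the entries of $cG(\sigma)$ in $K$, and earlier blocks contribute at most $t-1$ in absolute value. This proves (3.1). □

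**Theorem 1.** *Let $\beta\lambda(L)<1$, and let $\Gamma$ be a game with discount factor $\beta$ on a lift of $L$.*

*(a) There is a discounted maximizing MDP $\Gamma'$, possibly with another discount factor, that has the states and actions of $\Gamma$ and one extra absorbing state, and satisfies $C_{\Gamma'}=C_\Gamma$. Its payoff vectors on the original states are the images of the vectors $\phi(\sigma)$ under one invertible linear map. In particular, $\Gamma$ is acyclic.*

*(b) With $c$ from Lemma 2, the value of $\Gamma$ is the unique optimal solution of the linear program*
$$\min\ cv\quad\text{subject to}\quad\varepsilon_i\big(v_i-r(i,a)-\beta p(i,a)v\big)\ge0\ \text{ for all }i,a.$$

*Proof.* (a) For each state $j$, let $z^j$ be the unique solution of
$$\varepsilon_iz^j_i=\delta_{ij}+\beta\min_{b\in A(i)}\varepsilon_i\,p(i,b)z^j\quad\text{for all }i.$$
It exists by the contraction principle. If $\tau_j$ selects minimizing actions, then $z^j=\varepsilon_jG(\tau_j)e_j$, so $cz^j\ge1$ by (3.1). Let $Z$ have the columns $z^j$, and put
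$$q(i,a)=e_i^T-\varepsilon_i\big(e_i^T-\beta p(i,a)\big)Z .$$
The $j$th entry of $q(i,a)$ is $\beta\varepsilon_ip(i,a)z^j-\beta\min_b\varepsilon_ip(i,b)z^j$, which is nonnegative. Let $N(\sigma)$ have the rows $q(i,\sigma(i))$, and let $E=\operatorname{diag}(\varepsilon)$. Then
$$I-N(\sigma)=E\,(I-\beta Q(\sigma))\,Z. \tag{3.2}$$
The row vector $y=cG(\sigma)E$ is positive, and $y(I-N(\sigma))=cZ$ is positive. Hence $\rho(N(\sigma))<1$, and $Z$ is invertible. By (3.2), the vector $\psi=Z^{-1}\phi(\sigma)$ satisfies $\psi=Er(\sigma)+N(\sigma)\psi$. By the definition of $q$,
$$\varepsilon_ir(i,a)+q(i,a)\psi-\psi_i=\varepsilon_id_\sigma(i,a). \tag{3.3}$$

It remains to turn the rows $q(i,a)$ into discounted probabilities, by a standard rescaling (see Veinott [1969]). Among the vectors $(I-N(\sigma))^{-1}\mathbf 1$, let $h\ge\mathbf 1$ have the largest sum of coordinates. Then $q(i,a)h\le h_i-1$ for all $i,a$. Otherwise a switch to $a$ would increase the sum, by the computation of Lemma 1. Put
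$$\beta'=1-\frac1{2\max_ih_i},\qquad p'(i,a)_j=\frac{q(i,a)_j\,h_j}{\beta'h_i},\qquad r'(i,a)=\frac{\varepsilon_ir(i,a)}{h_i}.$$
Each row $p'(i,a)$ has sum at most $1$. Send the remaining probability to a new absorbing state with reward $0$. The resulting MDP has the payoffs $\psi_i/h_i$. By (3.3) its gains are $\varepsilon_id_\sigma(i,a)/h_i$, so $C_{\Gamma'}=C_\Gamma$.

(b) Let $\sigma^*$ be an optimal pair. By Shapley's equations $\phi(\sigma^*)$ is feasible. For any feasible $v$,
$$c\,(v-\phi(\sigma^*))=cG(\sigma^*)E\cdot E\big(v-r(\sigma^*)-\beta Q(\sigma^*)v\big).$$
The first factor is a positive row and the second is a nonnegative column. The product is therefore nonnegative, and it vanishes only for $v=\phi(\sigma^*)$. □

*Remark 1.* Raghavan and Syed observe that the payoffs are not monotone along their algorithmic path. When $\beta\lambda<1$, the vector $Z^{-1}\phi(\sigma)$ is monotone along every improvement path. By (3.3) this remains true when any set of states, of either player, make improving switches simultaneously.

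## 4. Cells

For the converse we build a device that is armed by a pulse at its input and later emits a pulse of its own. The spectral radius will measure how much each additional layer enlarges that pulse. Throughout this section $K$ is a contested class of $L$, and $o\in K$ is a fixed state.

A *tree over* $i\in K$ is a finite rooted tree with labels in $K$ and root label $i$. Some leaves labelled $o$ are designated as *inputs*. Every other node $x$ has the owner and the actions of its label $\pi(x)$, its own rewards, and at most one child $x[j]$ of each label $j$.

A *configuration* $\sigma$ selects an action at each node other than the inputs. Given a real number $y$, assign the value $y$ to all inputs, and define the other values by
$$v(x)=r(x,\sigma(x))+\beta\sum_{j}p(\pi(x),\sigma(x))_j\,v(x[j]), \tag{4.1}$$
where a missing child contributes $0$. Gains and improvements are defined from these values as in (2.1). Write $\sigma\Rightarrow_y\sigma'$ if a sequence of improvements at input $y$ leads from $\sigma$ to $\sigma'$. A gain at $x$ depends only on the subtree at $x$, so an improvement in a subtree is an improvement in the whole tree.

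A *cell* is a tree with three configurations, called *rest* $\sigma^0$, *armed* $\sigma^1$ and *extreme* $\sigma^2$, that satisfy:

**(C1)** $\sigma^0\Rightarrow_y\sigma^1$ for every $y\ge1$.

**(C2)** $\sigma^1\Rightarrow_0\sigma^2\Rightarrow_0\sigma^0$.

**(C3)** The root values of the three configurations at $y=0$ satisfy $V^0\ge V^1>V^2$.

The *drop* of the cell is $V^1-V^2$.

Suppose we put a new root labelled $i$ above a tree over $j$, with reward $0$ and an action $a$ that is never changed. This multiplies the root value by $\beta p(i,a)_j$. Since $K$ is strongly connected, a chain of such nodes turns a tree over any state of $K$ into a tree over any other, and multiplies the root value by a positive constant. We call this an *extension*. An extension of a cell is a cell.

**Lemma 3.** *There is a cell over every state of $K$.*

*Proof.* Player I owns a state $i\in K$ with actions $a,b$ such that $\delta=p(i,b)_j-p(i,a)_j>0$ for some $j\in K$. Extend a single input to a tree over $j$, with root value $\gamma y$ and $\gamma>0$. Make it the only child of a node $x$ labelled $i$, with $r(x,a)=0$ and $r(x,b)=-\beta\delta\gamma/2$. The gain of switching from $a$ to $b$ is $\beta\delta\gamma(y-\frac12)$. Thus $a\to b$ is an improvement for $y\ge1$, and $b\to a$ is an improvement for $y=0$.

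Player II owns a state $i'\in K$ with actions $a',b'$ such that $\delta'=p(i',b')_{j'}-p(i',a')_{j'}>0$ for some $j'\in K$. Extend the tree at $x$ to a tree over $j'$. At $y=0$ its root value is $0$ when $x$ plays $a$, and some $-\eta<0$ when $x$ plays $b$. Make it the only child of a node $x'$ labelled $i'$, with $r(x',b')=0$ and $r(x',a')=-\kappa$, where $\kappa=\beta\delta'\eta/2$. At $y=0$, the gain of switching from $a'$ to $b'$ is $\kappa$ when $x$ plays $a$, and $-\kappa$ when $x$ plays $b$.

List the actions at $(x',x)$, and put $\sigma^0=(a',a)$, $\sigma^1=(a',b)$ and $\sigma^2=(b',b)$. Then (C1) holds. At $y=0$ each step of
$$(a',b)\to(b',b)\to(b',a)\to(a',a)$$
is an improvement, which gives (C2). Finally,
$$V^0=-\kappa,\qquad V^1=-\kappa-\beta p(i',a')_{j'}\,\eta,\qquad V^2=V^1-\kappa.$$
This is a cell over $i'$, and its extensions give the others. □

**Lemma 4.** *Suppose there is a cell over each $j\in K$, with drop $D_j$. Then for each $i\in K$ and each $\delta>0$ there is a cell over $i$ with drop at least $\beta(M_KD)_i-\delta$.*

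*Proof.* Take a new root labelled $i$, with the given cells as its subtrees. Let $V^0,V^1,V^2\in\mathbb R^K$ now denote the vectors of their root values, so that $D=V^1-V^2$. Let $m$ be row $i$ of $M_K$.

In the new configuration $\sigma^t$, every subtree is in its own configuration $\sigma^t$. The root will play the same action in $\sigma^0$ and $\sigma^1$. Arming the subtrees one at a time then gives (C1), and the first inequality of (C3) is inherited. It remains to prove (C2) and to estimate the drop. We work at $y=0$.

If some action has the row $m$ on $K$, the root always plays it, and the drop is $\beta mD$.

Otherwise, choose for each $j\in K$ an action attaining $M_{ij}$, and group the states $j$ by the action chosen. We obtain a partition $J_1,\dots,J_n$ of $K$, with $n\ge2$, and distinct actions $a_1,\dots,a_n$. The row $p_l$ of $a_l$ on $K$ equals $m$ on $J_l$, and satisfies $p_l\le m$ and $p_l\ne m$. Fix $\eta>0$ with
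$$(n-1)\eta<\min\{\delta,\ \beta(m-p_n)D\}. \tag{4.2}$$
Let $F_l(X)=r_l+\beta p_lX$ be the root value when the root plays $a_l$ and its children have the values $X$. We take $r_1=0$ and choose the other rewards below. The remaining actions are never used.

*Case 1: player I owns $i$.* The root plays $a_1$ in $\sigma^0$ and $\sigma^1$, and $a_n$ in $\sigma^2$. For $0\le l\le n$, let $X_l$ equal $V^2$ on $J_1\cup\dots\cup J_l$ and $V^1$ elsewhere. Choose the rewards successively so that
$$F_{l+1}(X_l)=F_l(X_l)+\eta\qquad(1\le l<n).$$
Starting from $\sigma^1$, bring the subtrees in $J_1$ to their extreme configurations and switch the root to $a_2$. Then do the same with $J_2$ and switch to $a_3$, and so on. Each root switch has gain $\eta$, so $\sigma^1\Rightarrow_0\sigma^2$. Since $F_l(X_{l-1})-F_l(X_l)=\beta\sum_{j\in J_l}M_{ij}D_j$, the drop is
$$F_1(V^1)-F_n(V^2)=\beta mD-(n-1)\eta .$$
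It follows from (4.2) that
$$F_1(V^1)-F_n(V^1)=\beta(m-p_n)D-(n-1)\eta>0 .$$

To return from $\sigma^2$, first bring to rest the subtrees $j$ with $(p_1)_j\ge(p_n)_j$. Let $X$ be the resulting vector of values. As $V^2\le V^1\le V^0$, we have $(p_1-p_n)X\ge(p_1-p_n)V^1$, and so $F_1(X)>F_n(X)$. Switch the root to $a_1$, and bring the other subtrees to rest.

*Case 2: player II owns $i$.* The root plays $a_n$ in $\sigma^0$ and $\sigma^1$, and $a_1$ in $\sigma^2$. Let $Y_l$ equal $V^0$ on $J_1\cup\dots\cup J_l$ and $V^2$ elsewhere. Choose the rewards so that
$$F_{l+1}(Y_l)=F_l(Y_l)-\eta\qquad(1\le l<n).$$
Starting from $\sigma^2$, bring the subtrees in $J_1$ to rest, switch the root to $a_2$, and so on. Each root switch has gain $-\eta$, so $\sigma^2\Rightarrow_0\sigma^0$. With $H=V^0-V^2\ge D$, the same summation gives
$$F_n(V^0)-F_1(V^2)=\beta mH-(n-1)\eta .$$
Therefore
$$F_n(V^2)-F_1(V^2)=\beta(m-p_n)H-(n-1)\eta>0 .$$
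So from $\sigma^1$ we may bring all subtrees to their extreme configurations and then switch the root from $a_n$ to $a_1$. The drop is
$$F_n(V^1)-F_1(V^2)=\beta mH-\beta p_n(H-D)-(n-1)\eta\ \ge\ \beta mD-(n-1)\eta .$$

In both cases the drop is positive and exceeds $\beta mD-\delta$, by (4.2). □

**Lemma 5.** *If $\beta\rho(M_K)>1$, there is a cell over $o$ with $V^0=0$ and $V^2\le-1$.*

*Proof.* Let $w>0$ be a Perron vector of $M_K$, and fix $1<\mu<\beta\rho(M_K)$. Lemma 3 gives cells with drops $D\ge\theta w$ for some $\theta>0$. By Lemma 4, cells with drops at least $\theta\mu^tw$ yield cells with drops at least $\theta\mu^{t+1}w$. So some cell over $o$ has drop at least $1$. Adding one constant to all rewards of its root changes no gain and makes $V^0=0$. □

Exchanging the players leaves $K$ contested and $M$ unchanged. Apply Lemma 5 to the exchanged law, and then negate all rewards and the input. We obtain a *mirror cell* over $o$ for the original law. It satisfies (C2), it satisfies (C1) for every $y\le-1$, and it has $V^0=0$ and $V^2\ge1$.

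## 5. The threshold

**Theorem 2.** *Let $L$ be a law and let $0<\beta<1$. Every game with discount factor $\beta$ on every lift of $L$ is acyclic if and only if $\beta\lambda(L)\le1$.*

*Proof.* For $\beta\lambda(L)<1$ this is Theorem 1. A strict cycle at $\beta\lambda(L)=1$ would survive a small decrease of $\beta$, so there is none.

Let $\beta\lambda(L)>1$, and choose a contested class $K$ with $\beta\rho(M_K)>1$. Fix a cell as in Lemma 5 and a mirror cell. Take copies $T_n$, $n\in\mathbb Z/2N\mathbb Z$ with $N\ge2$, of these two alternately. Identify all inputs of $T_n$ with the root of $T_{n-1}$. These nodes all have the label $o$. Add one closed copy of $L$ with all rewards $0$. Whenever a node $x$ has no child labelled $j\in S$, let $x[j]$ be the state $j$ of that copy. The result is a game on a lift of $L$.

The payoffs in the added copy are $0$. So the payoffs in $T_n$ are given by (4.1), with the input $y_n$ equal to the payoff at the root of $T_{n-1}$. All payoffs are bounded in absolute value by a number $B$ independent of $N$. In each configuration, the root value of a cell is an affine function of its input, with slope in $[0,\beta]$. In particular,
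$$|y_{n+1}|\le\beta|y_n|\quad\text{whenever }T_n\text{ is at rest}. \tag{5.1}$$

Round $n$ begins with $T_n$ armed and all other cells at rest. It has three parts.

1. Take $T_n$ from armed to extreme, by the switches of (C2).
2. Take $T_{n+1}$ from rest to armed, by the switches that (C1) provides for the input $V^2(T_n)$. This is allowed because a cell has $V^2\le-1$ and is followed by a mirror cell, while a mirror cell has $V^2\ge1$ and is followed by a cell.
3. Take $T_n$ from extreme to rest, by the switches of (C2).

The round ends where round $n+1$ begins, so $2N$ rounds form a closed sequence. It is nonempty because $\sigma^1\ne\sigma^2$.

During round $n$ the $2N-2$ cells other than $T_n$ and $T_{n+1}$ are at rest. By (5.1), $|y_n|\le\beta^{2N-2}B$ throughout the round. During part 2 we also have $|y_{n+1}-V^2(T_n)|\le\beta|y_n|$.

Thus each switch is made at an input within $\beta^{2N-2}B$ of one at which it is an improvement. Its gain is an affine function of the input. These functions, and the intended inputs, come from a finite list that does not depend on $N$. For large $N$ every switch is therefore an improvement, and we have a strict cycle. □

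**Corollary 1.** *Let $k,l\ge2$ be integers and let $0<\delta\le1$. In each of the following classes, all games with discount factor $\beta$ are acyclic if and only if $\beta$ satisfies the stated bound.*

*(a) Games with at most $k$ actions per state: $\beta\le1/k$.*

*(b) Games in which every transition passes the move to the other player, with at most $k$ actions per state for player I and at most $l$ for player II: $\beta\le1/\sqrt{kl}$.*

*(c) Games with at most two actions per state, whose transition rows are within total variation distance $\delta$ of each other: $\beta\le1/(1+\delta)$.*

*Proof.* The row sums of $M$ are at most $k$ in (a) and at most $1+\delta$ in (c). In (b) the row sums of $M^2$ are at most $kl$. This bounds $\lambda$ by the reciprocal of the stated number.

Each class is closed under lifts, so it suffices to find in it a law attaining that bound. For (a), take $k$ states, with both players represented and a deterministic move from each state to each state. For (b), give $l$ states to player I and $k$ to player II, with a deterministic move from each state to each state of the opponent. For (c), take one state for each player, with the rows $\frac12(1+\delta,1-\delta)$ and $\frac12(1-\delta,1+\delta)$ in both. □

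*Remark 2.* The conjecture holds on all lifts of $L$ for every $\beta<1$ exactly when $\lambda(L)\le1$. This includes stopping games, where the only choice is between one continuing action and moving to an absorbing state. It excludes every law with a closed contested class $K$. Indeed, $M_K$ is then irreducible with all row sums at least $1$ and one of them larger, so $\rho(M_K)>1$.

*Remark 3.* For a deterministic law, $M$ is the adjacency matrix of the graph of moves. If this graph is a single contested class, the criterion says that the discount rate $\log(1/\beta)$ is at least the topological entropy $\log\rho(M)$. Within these assumptions, it does not matter how the states are divided between the players.

## 6. Two examples

The lifts of Section 5 may be very large. Our first example shows that one small game attains the bound of Corollary 1(a).

Let $k\ge2$. Player I owns the states $x_i$ and player II the states $z_i$, for $i\in\mathbb Z/(k+1)\mathbb Z$. For $a=1,\dots,k$:

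- action $a$ at $x_i$ pays $k+1-2a$ and moves to $z_{i+a}$;
- action $a$ at $z_i$ pays $-(k+1-2a)$ and moves to $x_{i+a}$.

**Proposition 1.** *This game has a sequence of $2k(k+1)$ switches that is a strict cycle for every $\beta\in(1/k,1)$.*

*Proof.* All payoffs lie in $[-W,W]$, where $W=(k-1)/(1-\beta)$. The condition $\beta>1/k$ is equivalent to $\beta W>1$.

Let $\sigma_t$ play action $1$ at $x_t$ and $z_t$. At $x_i$ and $z_i$ with $i\ne t$, let it play the action $t-i$ modulo $k+1$. Then $x_t$ and $z_{t+1}$ lead to each other and have payoff $W$. Likewise $z_t$ and $x_{t+1}$ lead to each other and have payoff $-W$.

For each $i\notin\{t,t+1\}$, increase the actions at $x_i$ and $z_i$ by one. The four payoffs above do not change. At $x_i$ the successor changes from $z_t$ to $z_{t+1}$, with gain $2\beta W-2>0$. At $z_i$ it changes from $x_t$ to $x_{t+1}$, with gain $2-2\beta W<0$.

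Now switch $x_{t+1}$ from action $k$ to action $1$. The reward rises, and the old successor has the least possible payoff, so this is an improvement. The same switch at $z_{t+1}$ is an improvement for the opposite reason. We have reached $\sigma_{t+1}$ in $2k$ improvements, and $\sigma_{t+k+1}=\sigma_t$. □

The cycle is thus strict for all $\beta$ near $1$ at once. This is the situation that Raghavan and Syed hoped to exclude in order to treat average payoffs. For algorithms for that criterion see Avrachenkov, Cottatellucci and Maggi [2012].

Our second example concerns the games that Raghavan and Syed single out as closest to an MDP.

**Theorem 3.** *Let $k\ge2$. Consider the games in which player II has a choice in only one state $z$, and has at most $k$ actions there. All such games with discount factor $\beta$ are acyclic if and only if $\beta\le1/\sqrt k$.*

*Proof.* Suppose there is a strict cycle. By Lemma 1, improvements of player I lower no payoff, and improvements of player II raise none. Let $U_j$ be the total rise of the payoff at $j$ around the cycle, which equals its total fall. Player II must switch at least once, so $U_z>0$. Let $\Delta$ denote the change of the payoff vector in one step.

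When player II switches, $\Delta_j=\beta p(j,\sigma(j))\Delta$ for $j\ne z$. So $|\Delta_j|$ is largest at $z$, and $|\Delta_j|\le\beta|\Delta_z|$ for $j\neq z$. Hence $U_j\le\beta U_z$ for $j\ne z$.

When player I switches while $z$ plays $a$, we have $\Delta_z=\beta p(z,a)\Delta$. That is,
$$\Delta_z=\sum_{j\ne z}\omega_{aj}\Delta_j,\qquad\omega_{aj}=\frac{\beta p(z,a)_j}{1-\beta p(z,a)_z},\qquad\sum_{j\ne z}\omega_{aj}\le\beta .$$
Summing over these steps gives
$$U_z\le\sum_a\sum_{j\ne z}\omega_{aj}U_j\le k\beta^2U_z .$$
So $k\beta^2\ge1$. The cycle survives a small decrease of $\beta$, and therefore $k\beta^2>1$.

Conversely, let $k\beta^2>1$. We can then choose $\eta>0$ and $H$ with
$$\eta+\frac1\beta<H<\frac{\beta(k-1)}{1-\beta^2}.$$
Action $l$ at $z$ pays $l-1$ and moves to a state $x_l$ of player I, for $1\le l\le k$. At $x_l$, the action *return* pays $0$ and moves to $z$. The actions *low* and *high* pay $\eta$ and $H$ respectively, and move to an absorbing state with reward $0$.

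Start with action $1$ at $z$ and *return* everywhere, so that all payoffs are $0$. Make the following switches.

1. Switch $x_2,\dots,x_k$ to *low*. Each gain is $\eta$.
2. For $l=1,\dots,k-1$, switch $x_l$ to *high*, with gain at least $H-\eta$. Then switch $z$ to $l+1$, with gain $1+\beta\eta-\beta H<0$.
3. Switch $x_k$ to *return*. The gain is $\beta(k-1)-(1-\beta^2)\eta>0$, and the payoff at $z$ becomes $(k-1)/(1-\beta^2)$.
4. Switch $x_1,\dots,x_{k-1}$ to *return*. Each gain is $\beta(k-1)/(1-\beta^2)-H>0$.
5. Switch $z$ to $1$, with gain $-(k-1)$.

Every step is an improvement, and we are back at the start. □

*Remark 4.* For $k=2$, deleting the unused actions leaves a 3-cube with a strict cycle of length six. It has the pattern of the abstract cycle in the last section of Raghavan and Syed. In any game whose digraph is a 3-cube, one player has a choice in at most one state. So a cyclic 3-cube comes from a game with discount factor $\beta$ only if $\beta>1/\sqrt2$, and for each such $\beta$ one does.

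*Remark 5.* Lifts cannot be omitted from Theorem 2. The two-state law used for Corollary 1(a) with $k=2$ has $\lambda=2$. By Theorem 3, the games on this law itself are acyclic at least up to $\beta=1/\sqrt2$.

## 7. An open question

Our lifts preserve the transitions out of each state, but a copy may have many more predecessors than the original. The construction uses this when one root feeds all inputs of the next cell. Call a lift a *covering* if $x\mapsto x[j]$ is a bijection from $\pi^{-1}(i)$ to $\pi^{-1}(j)$ whenever $M_{ij}>0$.

**Question.** Does Theorem 2 remain true when only coverings are allowed?

**Complexity issues.** The number $\lambda(L)$ requires only a decomposition into classes and a Perron root for each contested class. For an individual game with given rewards, acyclicity is hard to decide as soon as it can fail.

**Proposition 2.** *Fix $k\ge2$ and a rational $\beta\in(1/k,1)$. It is NP-hard to decide whether a game with rational data, discount factor $\beta$ and at most $k$ actions per state has a strict cycle.*

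*Proof.* Among the games with discount factor $\beta$, at most $k$ actions per state and a strict cycle, fix $\Gamma_0$ minimizing $\sum_i(|A(i)|-1)$. In any game of this class with the same sum, a strict cycle uses every action, since an unused action could be deleted.

Fix a state $i$ with at least two actions, and an action $a\in A(i)$. Add an absorbing state $\omega$ with reward $0$. After a small perturbation, the data are rational, and $a$ is the only old action leading to $\omega$, with probability $\eta>0$.

Let $\Gamma_\theta$ be obtained by adding $\theta$ to $r(i,a)$. If $\sigma(i)\ne a$, then $d_\sigma(i,a)$ is $\theta$ plus a constant. So there is an integer $B>0$ such that, for $|\theta|\ge B$, all these gains have the sign of $\theta$. A strict cycle then cannot both enter and leave $a$, and $\Gamma_\theta$ is acyclic.

Given a Subset Sum instance with integers $w_1,\dots,w_n$ and target $W$, modify $\Gamma_0$ as follows. State $\omega$ now pays $-BW/(\beta\eta)$ and moves uniformly to $n$ new states of player I. The $l$th new state has two actions, paying $0$ and $nBw_l/(\beta^2\eta)$. Both lead to an absorbing state with reward $0$.

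The gains in the new states are constant, so no strict cycle switches there. Fixing their actions according to $\xi\in\{0,1\}^n$ gives, on the old states, the game $\Gamma_\theta$ with $\theta=B(\sum_l\xi_lw_l-W)$. Hence there is a strict cycle if and only if $\sum_l\xi_lw_l=W$ for some $\xi$. □
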